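# Stochastic Online Max-Flow Routing: The Value of Feedback under Pipelining

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source must deliver $N$ packets across an acyclic network whose links succeed with unknown probabilities. When packets are sent one at a time, the optimal regret grows as $\log N$ and depends strongly on the available feedback. This paper studies the same network when packets may be pipelined and wait in queues. The benchmark is then $N/C$, where $C$ is the max-flow value, and no policy can beat it. If the minimum cut is unique, we show that source routing with per-link delay feedback has bounded regret, and that end-to-end delays alone give regret $O(\log^* N)$. The constants are polynomial in the number of links and in the inverse of a given margin, and $O(\log N)$ packets in flight suffice. The iterated logarithm is necessary: on a five-link network, the minimax regret under end-to-end feedback is $(2+o(1))\log^*N$. It disappears on series-parallel networks. If the minimum cut is not unique, even a hop-by-hop policy that knows the parameters has regret $\Omega(\sqrt N)$, and end-to-end feedback achieves $O(\sqrt N)$.

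## I. Introduction

A sender that pushes a file through a lossy multi-hop network seldom knows how reliable the links are. It has to find out from the packets themselves. The network may report the delay of a packet on each link, or only the time at which the packet arrived. The first kind of feedback needs the cooperation of every router, so it is important to know what it buys.

Talebi, Zou, Combes, Proutiere and Johansson [1] posed this question for a source that wants to deliver $N$ packets as quickly as possible over links with independent Bernoulli successes. In their model, a packet leaves only after the previous one has been acknowledged. The source then has to learn a shortest path. Its regret grows as $\log N$, with a constant that can be much larger under end-to-end feedback than under per-link feedback. They leave delayed feedback for future work.

A source in a hurry does not wait for acknowledgements. This paper keeps the links and the objective of [1] and removes the waiting rule. Packets now queue behind each other, and the object to be learnt is a maximum flow. Feedback arrives late, by an amount that the policy itself creates. We measure regret against $N/C$, where $C$ is the capacity of a minimum cut. This benchmark holds even for a controller that knows all parameters and directs every router.

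We ask (i) how close to $N/C$ a source can come without knowing the link parameters, and (ii) what per-link feedback and hop-by-hop decisions are then worth. The contributions are as follows.

<u>1. Regret lower bounds.</u> Under end-to-end feedback, regret cannot in general be bounded. On a network with five links, it must grow as the iterated logarithm $\log^*N$. The source cannot tell which of two consecutive links is the bottleneck, except by sending packets that waste capacity. When two minimum cuts are tied, every policy has regret $\Omega(\sqrt N)$.

<u>2. Routing policies.</u> We give source-routing policies that attain both orders on every acyclic network using end-to-end delays only. Their constants are polynomial in the size of the network, although there may be exponentially many paths. With per-link feedback, or on a series-parallel network, the regret is bounded when the minimum cut is unique.

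Table I summarizes the results. Pipelining removes the $\log N$ cost of learning. It also reduces the value of all assistance from the routers to $O(\log^*N)$ time slots, for almost every parameter vector.

| Routing and feedback | One packet at a time [1] | Pipelined, unique minimum cut | Pipelined, tied minimum cuts |
|---|---|---|---|
| Source, end-to-end | $\Theta(\log N)$ | $\Theta(\log^*N)$ in the worst case | $\Theta(\sqrt N)$ |
| Source, per-link | $\Theta(\log N)$ | $O(1)$ | $\Theta(\sqrt N)$ |
| Hop-by-hop | $\Theta(\log N)$ | $O(1)$ | $\Theta(\sqrt N)$ |

*Table I. Order of the optimal regret. The benchmark is the best path in [1], and $N/C$ in the last two columns.*

Section II discusses earlier work and Section III defines the problem. Section IV gives the lower bounds, Section V gives the policies, and Section VI concludes. The proofs are in the appendices.

## II. Related Work

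Learning a shortest path from end-to-end feedback goes back to Awerbuch and Kleinberg [2], from whom we take the idea of probing a small spanning set of paths. Stochastic versions are treated in [1], [3], [4]. In these papers packets do not interact, and the gap-dependent regret is at least logarithmic. Knowing the gap does not remove the logarithm [5]. General reductions for delayed feedback [6] assume that an action does not affect the costs of later actions, which fails when packets queue.

Backpressure routing [7] attains the capacity of a network, but it needs control at every node. Paschos and Modiano [8] obtain throughput optimality with uncontrolled routers when the routes through them do not overlap. Rai, Singh and Modiano [9] allow overlaps, and their work is the closest to ours. Their distributed policy needs the queue backlogs along each route. They show that estimates of these backlogs from packet delays can be arbitrarily bad, and they assess estimators by simulation. Their model has several commodities, and their guarantees concern stability. Learning unknown service rates has also been studied when the queues are observed [10].

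End-to-end congestion control has mostly been analyzed in fluid models with given routes [11], [12]. Garg and Young [13] approach the optimal throughput within a factor $1-\varepsilon$ using loss feedback. Additive guarantees on the completion time are known for centralized schedulers that know the parameters. Bertsimas and Gamarnik [14] obtain an excess of order $\sqrt N$ for job shops and packet routing. Dai and Weiss [15] obtain $O(\log N)$ for stochastic job shops by keeping safety stocks, an idea that we also use. We know of no earlier $o(\log N)$ guarantee for multi-hop networks with unknown parameters and end-to-end feedback, and of no matching lower bound.

Several of our tools are classical. The interchangeability of queues in tandem is due to Weber [16], with pathwise couplings in [17], [18]. It is the queueing counterpart of the permutation invariance in [1, Lemma 2], and we derive the version we need from the bracket involution of [19]. Probing by overload is used in bandwidth estimation [20], and the multiplicative stretching of time by fluid queues appears in [21]. We also use the relaxation method for linear inequalities [22] and the reflection map of [23].

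## III. Online Max-Flow Routing Problems

### A. Network Model

The network is a directed acyclic graph $G=(V,E)$ with $m=|E|\ge2$ links, each lying on some path from the source $s$ to the destination $d$. Let $\mathcal P$ be the set of these paths, identified with their indicator vectors. As in [1], the variables $X_i(t)$, for $i\in E$ and $t\ge1$, are independent Bernoulli variables with unknown means $\theta_i$.

Each link has an unlimited first-in-first-out (FIFO) queue. At the start of a slot, the source may inject any number of packets. If $X_i(t)=1$, the first packet in queue $i$, if there is one, crosses the link. At the end of the slot, it is delivered or joins its next queue. Simultaneous arrivals are ordered by packet number.

A *flow* $f$ is a nonnegative combination of paths, and its value $|f|$ is the sum of the coefficients. It is *feasible* if $f\le\theta$. A *cut* is a set of links that meets every path, and its capacity is the sum of its $\theta_i$. The largest value $C$ of a feasible flow equals the smallest capacity of a cut.

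For $\gamma\in(0,1/2]$, let $\Theta_\gamma$ be the set of $\theta\in[\gamma,1]^E$ that have a minimum cut $K$ such that every other cut has capacity at least $C+\gamma$. Every $\theta\in(0,1]^E$ with a unique minimum cut, and hence almost every $\theta$, lies in some $\Theta_\gamma$.

### B. Online Routing Policies and Feedback

Policies know $G$ and $N$ and may be randomized. We use three nested classes that correspond to those of [1].

- <u>Policy set $\Pi_1$:</u> The source chooses the injection time and the path of each packet. It observes only the delivery of each packet, when it occurs.
- <u>Policy set $\Pi_2$:</u> The source also learns the per-link delays of each delivered packet.
- <u>Policy set $\Pi_3$:</u> Routing decisions are taken at every node, using all past transmission outcomes in the network.

### C. Performance Metrics and Objectives

Let $T_N$ be the slot in which the last of the $N$ packets is delivered. The regret of policy $\pi$ is
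$$R^\pi_\theta(N)=\mathbb E_\theta[T_N]-N/C.$$

Fix a minimum cut $K$. Call a success $X_i(t)=1$, with $i\in K$ and $t\le T_N$, *lost* if it carries no packet, or if it carries a packet that has already crossed $K$. Exactly $N$ successes on $K$ are not lost. When $\mathbb E_\theta[T_N]<\infty$, Wald's identity therefore gives
$$C\,R^\pi_\theta(N)=\mathbb E_\theta[\text{number of lost successes}]\ \ge 0. \tag{1}$$
A good policy must keep the links of $K$ busy until the very end, and must rarely use a path that crosses $K$ twice. It has to do so without being told where $K$ is.

## IV. Fundamental Performance Limits

### A. Tied Minimum Cuts

**Theorem IV.1.** *Suppose that $\theta\in(0,1)^E$ has two distinct minimum cuts. For every $\pi\in\Pi_3$, even one that knows $\theta$, we have $\liminf_{N\to\infty}R^\pi_\theta(N)/\sqrt N>0$.*

This is a standard central limit effect. It shows that a unique minimum cut is needed for smaller regret.

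### B. Source Routing with End-to-End Feedback

Let $\log^*N$ be the number of times the natural logarithm must be applied to $N$ to obtain a value of at most 1. The *bridge network* has the links
$$1=(s,a),\quad 2=(a,d),\quad 3=(s,b),\quad 4=(b,d),\quad 5=(a,b).$$
Consider the two parameter vectors
$$\theta=\left(\tfrac14,\tfrac34,\tfrac34,\tfrac14,\tfrac14\right),\qquad \lambda=\left(\tfrac34,\tfrac14,\tfrac14,\tfrac34,\tfrac14\right).$$
Both lie in $\Theta_{1/4}$. Under $\theta$, the minimum cut is $\{1,4\}$ and $C=1/2$. Under $\lambda$, it is $\{2,3,5\}$ and $C=3/4$.

**Theorem IV.2.** *There is an absolute constant $c$ such that, for all $N$, all $r\ge1$ and all $\pi\in\Pi_1$,*
$$R^\pi_\lambda(N)\le r\quad\Longrightarrow\quad R^\pi_\theta(N)\ge 2(\log^*N-\log^*r)-c.$$
*In particular, $\max\{R_\theta^\pi(N),R_\lambda^\pi(N)\}\ge(2-o(1))\log^*N$.*

The path $(1,5,4)$ must carry a third of the traffic under $\lambda$, whereas under $\theta$ each packet on it adds two slots to the regret. No traffic pattern on the other two paths distinguishes $\theta$ from $\lambda$. One packet sent on $(1,5,4)$ behind queues of length $t$ provides a log-likelihood ratio of order $t$. This protects the source until time $e^{O(t)}$, when it has to send another.

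## V. Routing Policies

The policies take $\gamma$ as an input. Let $\mu=\lceil m/\gamma\rceil^{c_0}$, where $c_0$ is a sufficiently large absolute integer constant, and put
$$\eta=\mu^{-4},\qquad \rho=\mu^{-8},\qquad \phi=\frac{\gamma^2}{20m^3},\qquad h=\frac{\phi}{10m^2}.$$

We write $\kappa$ for a power of $m/\gamma$ whose exponent is an absolute constant *independent of $c_0$*. Thus $\kappa$ is negligible compared with any fixed positive power of $\mu$. We write $\Lambda$ for a fixed power of $\mu$. Both may change from line to line. Norms are Euclidean unless indicated, and $a=b\pm c$ means $\|a-b\|\le c$.

### A. Probing an Overloaded Network

For a flow $f$ and a link $i=(u,v)$, let $\beta_i$ be the fraction of the flow out of $u$ that uses $i$. If no flow leaves $u$, take equal fractions. *Sending at rate $f$* means injecting $\lfloor |f|t\rfloor$ packets in the first $t$ slots, for each $t$, with independent routes drawn from the random walk with transition probabilities $\beta_i$. Path $p$ then receives the rate $f(p)=|f|\prod_{i\in p}\beta_i$, and $f=\sum_pf(p)\,p$.

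A *run* is a period of sending at a constant rate $x\le2$, started from an empty network and timed by its own clock. Define, in topological order,
$$a_i=\sum_{p\ni i}x(p)\exp\Big(-\sum_{j\in p,\ j\text{ before }i}y_j\Big),\qquad y_i=\log\max\{1,a_i/\theta_i\}.$$
Here $a_i$ is the fluid arrival rate at link $i$, and $y$ is the *overload vector* of $x$. Since $a_i\le x_i$ and $a_ie^{-y_i}\le\theta_i$,
$$\theta_ie^{y_i}\le x_i\ \text{ whenever }y_i>0,\qquad\quad x\le\theta\exp\Big(\max_{p:\,x(p)>0}p\cdot y\Big). \tag{2}$$

A packet sent on $p$ at time $t$ arrives at about time $te^{p\cdot y}$. Logarithmic arrival times are therefore additive along paths, and a few packets determine all of them.

To choose these packets, let $F\subseteq E$ be a union of paths. For every node $v\ne d$ of $F$, fix within $F$ a path $\alpha_v$ from $s$ to $v$ and an outgoing link $i(v)$. Following these outgoing links gives a path $\omega_v$ from $v$ to $d$. For $i=(u,v)\in F$, let $p^i$ be the concatenation of $\alpha_u$, $i$ and $\omega_v$, and put $\mathcal B(F)=\{p^i:i\in F\}$. Telescoping gives, for every path $p\subseteq F$,
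$$p=\sum_{i=(u,v)\in p}\big(p^i-\mathbf 1\{u\ne s\}\,p^{i(u)}\big). \tag{3}$$

A *test at time $t$* injects one extra packet, called a *probe*, on each path of $\mathcal B(E)$ just after slot $t$, while the run continues until time $2t$. Probes are taken from the $N$ packets. The test *times out* if some probe is undelivered at time $2t$. Otherwise, writing $T(p)$ for the delivery time of the probe on $p$, it outputs
$$\hat y_i=\log\frac{T(p^i)}t-\mathbf 1\{u\neq s\}\log\frac{T(p^{i(u)})}t,\qquad i=(u,v).$$
The test is *$\delta$-accurate* if it outputs $\hat y$ with $|p\cdot\hat y-p\cdot y|\le\delta$ for all $p\in\mathcal P$, or if it times out and $\max_pp\cdot y>1/2$.

**Lemma 1.** *Let $\theta\in[\gamma,1]^E$, $\ell\ge1$, $\delta\le1/10$ and $t\ge\mu\ell/\delta^2$. In a run with at most $\sqrt t$ earlier tests, a test at time $t$ is $\delta$-accurate with probability at least $1-e^{-6\ell}$.*

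### B. Finding and Certifying a Flow

The routine $\mathrm{Search}(\mathcal F,r,\varepsilon,\ell)$ takes a polytope $\mathcal F$ of flows bounded by 1, and numbers $\varepsilon\le1/(10m)$, $r\ge\varepsilon$ and $\ell\ge1$. It uses *trials*: runs with a single test, after which the source waits for the network to empty. Starting from any $f\in\mathcal F$, it repeats the following step $\lceil\mu r^2/\varepsilon^2\rceil$ times.

1. Make trials at the rates $e^{-j\varepsilon}f$, for $j=\lceil r/\varepsilon\rceil,\dots,1,0$, until one gives $\max_pp\cdot\hat y\ge\varepsilon$.
2. If one does, replace $f$ by the Euclidean projection of $f-\gamma\hat y$ on $\mathcal F$.
3. If none does, record $f$, intersect $\mathcal F$ with $\{f':|f'|\ge|f|+\varepsilon\}$, and project $f$ on the new $\mathcal F$.

The routine stops early if $\mathcal F$ is empty or a test times out. It returns the last recorded flow, if there is one. Its tests are made at time $\lceil\mu(\ell+\log n)/\delta^2\rceil$, where $\delta=\varepsilon^2/(\mu r)$ and $n$ is the largest possible number of trials.

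**Lemma 2.** *Let $\theta\in[\gamma,1]^E$. Suppose that $\mathcal F$ has diameter at most $r$, and that $e^{-r}f\le\theta$ for all $f\in\mathcal F$. With probability at least $1-e^{-6\ell}$, both of the following hold. Any returned flow is at most $e^{2\varepsilon}\theta$. If $\mathcal F$ contains a feasible flow $f^\star$, a flow of value at least $|f^\star|-\varepsilon$ is returned.*

A *plan* is a nonzero flow $g\le1$ whose nonzero entries are at least $\phi$. Let $E_g$ be its support and let $y$ be the overload vector of $e^\eta g$. The *discrepancy* of $g$ is
$$\mathrm{dis}(g)=\max\Big\{\max_{p\subseteq E_g}|p\cdot y-\eta|,\ \max_{p\not\subseteq E_g}\big(\tfrac32\eta-p\cdot y\big)\Big\}.$$
It is small when all paths in use are equally congested and all other paths are markedly more congested. Replacing $y$ by $\hat y$ gives an estimate that can be computed by dynamic programming.

The routine $\mathrm{Plan}(\ell)$ sets $\varepsilon=\mu^{-9}$ and covers $[0,1]$ by $\lceil4m/\gamma\rceil$ closed intervals of length $\gamma/(4m)$. For each of the $n_0\le5m^2/\gamma$ pairs of a link $j$ and an interval $I$, it calls
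$$\mathrm{Search}\big(\{f\le1:f_j\in I\},\ m/\gamma,\ \varepsilon,\ \ell+\log n_0\big).$$
It averages the returned flows whose value is within $4m\varepsilon$ of the largest. It then decomposes the average into paths, and drops the paths that use a link where the average is below $2\phi$. It returns the result if that is a plan, and an arbitrary plan otherwise.

For $\theta\in\Theta_\gamma$, let $E^\star$ be the union of the paths that cross $K$ exactly once.

**Lemma 3.** *Let $\theta\in\Theta_\gamma$.*

*(i) $\mathrm{Plan}(\ell)$ uses at most $\Lambda\ell$ packets, and at most $\Lambda\ell$ slots in expectation. With probability at least $1-e^{-6\ell}$, its output has discrepancy at most $\rho$.*

*(ii) If a plan $g$ has $\mathrm{dis}(g)\le5\rho$, then $E_g=E^\star$ and $y=\eta(\mathbf 1_K\pm\kappa\eta)$. Moreover, $g_i\le\theta_i+\kappa\eta$ for all $i$, and $g_i\ge\theta_i-\kappa\eta$ for $i\in K$.*

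### C. The Verify-and-Regulate Policy

Planning is costly, but running a good plan under a slight overload is nearly free, because the overload keeps the minimum cut busy. Our policy, VR, therefore plans once with constant confidence. It then verifies the plan at times that grow as a tower of exponentials. Finally, it holds the end-to-end delay near a target that shrinks as the packets run out.

Let $k^\star=\log^*N-1$. Put $\ell_{k^\star+1}=N$ and $\ell_k=\log\ell_{k+1}$ for $1\le k\le k^\star$, so that $\ell_1\in(1,e]$. Put $\delta_k=1/\ell_k$ for $k<k^\star$, and $\delta_{k^\star}=1/2$. Define
$$t_k=\Big\lceil\frac{\mu\ell_k}{(\rho\delta_k)^2}\Big\rceil,\qquad \rho_k=\rho\Big(1+2\sum_{j=1}^k\delta_j\Big),\qquad w_0=\lfloor2\eta t_{k^\star}\rfloor.$$
Then $t_{k+1}\ge2t_k$, $\rho_k\le5\rho$, and $w_0$ is of order $\mu^{13}\log N$. If $N$ is below a suitable power of $\mu$, VR injects all packets on one path. Otherwise it follows Algorithm 1.

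> **Algorithm 1 (VR).**
>
> *Verification.*
> 1. Set $g\leftarrow\mathrm{Plan}(1)$ and start a run at rate $e^\eta g$.
> 2. For each level $k=1,\dots,k^\star$, make a test at time $t_k$ of the current run. If it times out, or if the estimated discrepancy exceeds $\rho_k-\rho\delta_k$, then end the run, let the network empty, set $g\leftarrow\mathrm{Plan}(\ell_k)$, and start a new run at rate $e^\eta g$.
> 3. Continue the current run until its clock reads $2t_{k^\star}$. Set $u\leftarrow0$.
>
> *Regulation.*
>
> 4. Let $n$ be the number of unsent packets and let $w=\min\{w_0,\lfloor n/\mu^2\rfloor\}$. If $w<\mu^4$, inject the remaining packets on one path and stop.
> 5. Send at rate $g+u/\mu$ for a *stage* of $\mu w$ slots. When $2w$ slots remain, inject one probe on each $p\in\mathcal B(E_g)$.
> 6. If all probes arrive within the stage, with delays $D_p$, set $u\leftarrow h\sum_{p\in\mathcal B(E_g)}(1-D_p/w)\,p$. Otherwise set $u\leftarrow0$. Go to step 4.

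Since $\|u\|_\infty\le hm$, the rate in step 5 is always a flow, and it is at least $\phi/2$ on $E_g$.

**Theorem V.1.** *There is an absolute constant $c$ such that, for every acyclic network, all $\theta\in\Theta_\gamma$ and all $N\ge2$, the policy $\mathrm{VR}\in\Pi_1$ satisfies*
$$R^{\mathrm{VR}}_\theta(N)\le\Big(\frac m\gamma\Big)^c+\frac{\chi(\theta)}C\log^*N,\qquad\text{where }\ \chi(\theta)=\sum_{p\in\mathcal B(E)}(p\cdot\mathbf 1_K-1)\le m^2.$$
*With probability at least $1-1/N$, it never has more than $(m/\gamma)^c\log N$ packets in flight.*

**Theorem V.2.** *On every acyclic network, a variant of VR in $\Pi_2$ has regret at most $(m/\gamma)^c$ for all $N$ and all $\theta\in\Theta_\gamma$. On a two-terminal series-parallel network, VR itself satisfies this bound.*

On the bridge network, $\chi(\theta)=0$ unless $K=\{1,4\}$, in which case $\chi(\theta)=1$ and $C\ge2\gamma$. Also, the coefficient of $\log^*N$ in Theorem V.1 does not involve the input $\gamma$, so this input may be sent to zero slowly. Together with Theorem IV.2, these observations give the following.

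**Corollary V.3.** *(i) On the bridge network,*
$$\inf_{\pi\in\Pi_1}\ \sup_{\theta\in\Theta_{1/4}}R^\pi_\theta(N)=(2+o(1))\log^*N,$$
*whereas the same quantity for $\Pi_2$ is bounded.*

*(ii) With the input $\gamma=1/(2+\log\log^*N)$, VR needs no knowledge of $\theta$. For every $\theta\in(0,1]^E$ with a unique minimum cut, its regret is at most $(\chi(\theta)/C+o(1))\log^*N$.*

*Remark V.1.* A logarithmic number of packets in flight is necessary. Take two links in series with $\theta=(1/2,1/4)$, and a policy that never has more than $W$ packets in flight. A success is lost in every block of $W+1$ slots in which the first link always fails and the second always succeeds. By (1), the regret is at least $\lfloor N/(W+1)\rfloor\,8^{-W-1}$.

### D. A Policy for Arbitrary Cuts

The policy Refine uses only the bound $\theta_i\ge\gamma$. It starts from $f^0=\gamma p$ for some path $p$. With $j^\star=\lceil\log_4N\rceil$, it computes for $j=0,\dots,j^\star$
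$$f^{j+1}=\mathrm{Search}\Big(\big\{f\le1:\ |f|\ge\gamma,\ \|f-f^j\|_\infty\le2^{-j}\big\},\ \frac{4m}{\gamma}2^{-j},\ \frac{2^{-j}}{20m},\ j^\star-j+1\Big),$$
keeping $f^{j+1}=f^j$ if nothing is returned. It then sends at rate $f^{j^\star+1}$. It stops injecting as soon as the packets run out.

**Theorem V.4.** *There is an absolute constant $c$ such that, for every acyclic network, all $\theta\in[\gamma,1]^E$ and all $N$, the policy $\mathrm{Refine}\in\Pi_1$ has regret at most $(m/\gamma)^c\sqrt N$.*

### E. Implementation

Neither policy enumerates $\mathcal P$. They sample random walks, solve shortest and longest path problems in acyclic graphs, and project on polytopes with $O(m)$ constraints. The routers only forward packets in FIFO order. We have not optimized the exponents, and the parameter values used in the analysis are far too conservative for practical use.

## VI. Conclusions and Future Work

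We have determined the order of the optimal regret for pipelined routing over unreliable links. When the minimum cut is unique, end-to-end delays let the source finish within $O(\log^*N)$ slots of a fully informed hop-by-hop controller, and this order cannot be improved in general. Per-link feedback removes the iterated logarithm. When minimum cuts are tied, all three policy classes have regret of order $\sqrt N$.

Our results assume one source, an acyclic network, a known $N$ and instantaneous acknowledgements. Removing these assumptions is left open. It would also be useful to have a single policy that adapts to the margin with polynomial constants, and a description of all networks on which end-to-end feedback allows bounded regret.

## Appendix A: Proof of Theorem IV.1

Let $K\ne K'$ be minimum cuts, and let $\tau$ and $\tau'$ be the first times at which they have had $N$ successes. Then $T_N\ge\max\{\tau,\tau'\}$. By Wald's identity, both times have mean at least $N/C$. Hence $R^\pi_\theta(N)\ge\frac12\mathbb E|\tau-\tau'|$.

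By the central limit theorem for first passage times, $(\tau-\tau')/\sqrt N$ converges in law to a centered Gaussian with variance $C^{-3}\sum_{i\in K\triangle K'}\theta_i(1-\theta_i)>0$. Fatou's lemma completes the proof. ∎

## Appendix B: Proof of Theorem IV.2

### A. Interchanging Two Links

Consider two links in tandem. Let $x_u$ be the success indicator of the first in slot $u$, and $x'_u$ that of the second in slot $u+1$.

**Lemma 4.** *There is a bijection of the sequences $(x_u,x'_u)_{u\le T}$ that exchanges $\sum_ux_u$ and $\sum_ux'_u$ and fixes every position with $x_u=x'_u$. For every input process, it preserves all delivery times up to $T+1$.*

*Proof.* Write an opening bracket for $(1,0)$ and a closing bracket for $(0,1)$, and match brackets in the usual way. The unmatched ones consist of $j$ closing brackets followed by $k$ opening brackets. Replace them by $k$ closing brackets followed by $j$ opening brackets. This is an involution that preserves the matched pairs and exchanges the two sums.

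Let $A(t)$ and $D(t)$ count the injections and deliveries up to slot $t$. Iterating the queue recursion gives
$$D(t+1)=\min_{0\le u\le t}\Big[A(u)+\min_{u\le v\le t}\Big(\sum_{u<n\le v}x_n+\sum_{v<n\le t}x'_n\Big)\Big].$$
The inner minimum is the number of positions $(1,1)$ in $(u,t]$ plus the number of matched pairs contained in $(u,t]$. Indeed, each of these contributes at least one for every $v$. Equality holds when $v$ is the last closing bracket unmatched within the window, or $v=u$ if there is none. The involution preserves both numbers. ∎

### B. A Change of Measure

Call a packet a *bridge packet* if its path is $(1,5,4)$, and *direct* otherwise. The *rank* of a packet that uses link 1 is its position among all packets injected into that link. The *scale* of a bridge packet is the larger of its rank and its injection slot. Let $\mathcal E(t,T)$ be the event that no bridge packet has its scale in $(t,T]$. It depends only on the injections up to slot $T$.

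**Lemma 5.** *There is an absolute constant $c_1$ such that, for every $\pi\in\Pi_1$ and all integers $t\ge1$ and $T\ge c_1t$,*
$$\mathbb P_\lambda(\mathcal E(t,T))\ge e^{-c_1t}\big(\mathbb P_\theta(\mathcal E(t,T))-e^{-t}\big).$$

*Proof.* By conditioning on the internal randomness of $\pi$, we may assume that it is deterministic. An outcome $\omega$ lists $X_1,X_3,X_5$ in slots $1,\dots,T$ and $X_2,X_4$ in slots $2,\dots,T+1$. Packets of rank above $T$ cannot move or delay other packets by time $T$, so we ignore them. On $\mathcal E=\mathcal E(t,T)$, all other bridge packets injected by time $T$ have scale at most $t$.

Fix a large integer $L$, and put $\tau=L^3t$ and $\tau'=L^4t$. Let $\mathcal R$ be the event that:

- for $j=0,1,2,3$, each link has at least $2L^jt$ successes in $(L^jt,L^{j+1}t]$;
- each of the tandems $(1,2)$ and $(3,4)$ has at least $\tau$ positions $u\le\tau'$ with $x_u=x'_u=0$.

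By Chernoff's bound, $\mathbb P_\theta(\mathcal R^c)\le e^{-t}$ for a suitable absolute $L$. On $\mathcal E\cap\mathcal R$, the bridge packets have crossed links 1, 5 and 4 by times $Lt$, $L^2t$ and $\tau$, respectively. We transform each $\omega\in\mathcal E\cap\mathcal R$ in three steps.

<u>Step 1.</u> Turn the successes used by bridge packets into failures, and call the result $\omega^1$. Feed the two tandems with just the direct packets that $\pi$ injects under $\omega$. Under $\omega^1$, these packets cross their links in the same slots as under $\omega$, up to time $T$.

<u>Step 2.</u> Apply Lemma 4 to both tandems, and call the result $\omega^2$. The delivery times of the direct packets do not change. This bijection carries $\mathbb P_\theta$ to $\mathbb P_\lambda$.

<u>Step 3.</u> We now restore the bridge packets by splicing $\omega$ and $\omega^2$. Fix a tandem, with direct injections $A$ and direct deliveries $D$. Let $Y(u)$ and $Y'(u)$ count the crossings of its first link under $\omega^1$ and $\omega^2$. Both have increments in $\{0,1\}$ and lie between $D(u+1)$ and $A(u)$. Put $Y''=Y$ up to time $\tau$, and for $u>\tau$ put
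$$Y''(u)=\begin{cases}\max\{Y(\tau),Y'(u)\}&\text{if }Y(\tau)\ge Y'(\tau),\\ \min\{Y(\tau)+u-\tau,\ Y'(u)\}&\text{otherwise.}\end{cases}$$
This sequence has increments in $\{0,1\}$ and lies between $Y$ and $Y'$. So it also lies between $D(u+1)$ and $A(u)$.

Moreover, $Y''=Y'$ from time $\tau'$ on. In the first case, the first property of $\mathcal R$ gives $Y'(\tau')\ge D(\tau')\ge Y(\tau)$. In the second case, the double failures survive Steps 1 and 2, so $Y'(\tau')\le\tau'-\tau$.

Let $\omega^3$ agree with $\omega$ up to slot $\tau$ and with $\omega^2$ after slot $\tau'$. In between, let the two links of each tandem succeed exactly when $Y''$ and $D$ increase, and leave link 5 unchanged. By induction on the slot, $\pi$ sees the same deliveries and makes the same injections under $\omega^3$ as under $\omega$, up to time $T$. Hence $\omega^3\in\mathcal E$.

Under either measure, every coordinate takes each value with probability at least $1/4$. Altering the outcomes in a set within their first $n$ slots therefore leaves a set with at least $4^{-5n}$ times the original probability. Applying this to Steps 1 and 3 gives
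$$\mathbb P_\lambda(\mathcal E)\ge4^{-5(\tau+\tau')}\,\mathbb P_\theta(\mathcal E\cap\mathcal R).\qquad∎$$

### C. Proof of the Theorem

Let $t$ exceed $r$ and a large absolute constant, and suppose that $T=\lceil e^{(c_1+2)t}\rceil\le N/2$. At most two packets are delivered per slot, so $T_N\ge T$.

On $\mathcal E(t,T)$, at most $t$ packets cross link 5 by time $T$. That link belongs to the minimum cut of $\lambda$, and it has at least $T/8$ successes by time $T$, except with probability $e^{-T/32}$. By (1),
$$r\ge(T/8-t)\big(\mathbb P_\lambda(\mathcal E(t,T))-e^{-T/32}\big).$$
Thus $\mathbb P_\lambda(\mathcal E(t,T))\le e^{-(c_1+1)t}$, and Lemma 5 gives $\mathbb P_\theta(\mathcal E(t,T))\le2e^{-t}$.

Iterate the map $t\mapsto T$, starting from $t=r+O(1)$. This produces at least $\log^*N-\log^*r-O(1)$ disjoint intervals $(t,T]$ below $N/2$, and the corresponding bounds $2e^{-t}$ have a bounded sum. So the expected number of bridge packets under $\theta$ is at least $\log^*N-\log^*r-O(1)$.

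Each bridge packet crosses $\{1,4\}$ twice, so (1) with $C=1/2$ proves the first claim. The second follows by taking $r=2\log^*N$. ∎

## Appendix C: Proof of Lemma 1

### A. Preliminary

If $n$ packets are in flight and no more are injected, the network empties in expected time at most $mn/\gamma$. Indeed, at most $mn$ crossings remain, and each slot produces one with probability at least $\gamma$. We call this the *draining bound*.

Consider a period of $L$ slots in which the source sends at rate $f\le2$. Define the routing matrix $P$ by $(Pz)_i=\beta_i\sum_{j\text{ into }u}z_j$ for $i=(u,v)$, and let $M=(I-P)^{-1}$. The entry $M_{ij}\in[0,1]$ is the probability that the random walk started on link $j$ uses link $i$. The vector of injection rates is $(I-P)f$.

We reveal each link of a random route only when the packet reaches its tail. This is legitimate because the decisions of our policies depend only on past packet movements. Let $Q(t)$ be the vector of queue lengths at the end of slot $t$ of the period. Let $S(t)$ count the successes, and $U(t)$ the successes that carried no packet. Counting arrivals and departures gives
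$$Q(t)=\xi(t)+(I-P)U(t),\qquad \xi(t)=Q(0)+(I-P)(f-\theta)t+J(t)+Z(t). \tag{4}$$

Here $J$ accounts for packets from earlier periods. Whenever such a packet reaches a node, $J$ changes by the difference between that packet's transition probabilities at the node and the current ones. The term $Z$ collects the centered service and routing variables, the rounding of injections, and the probes. With $n$ probes, it is a martingale with increments at most $\kappa$, plus a term of norm at most $\kappa(n+1)$.

Define the *noise* of the period by $b=1+\max_{t\le L}(\|Z(t)\|+\|S(t)-\theta t\|)$. Conditionally on the past, the maximal inequalities of Azuma and Doob give, for $\nu>0$,
$$\mathbb P\big(b>\nu L+\kappa(n+1)\big)\le\kappa e^{-\nu^2L/\kappa},\qquad \mathbb E[b]\le\kappa(\sqrt L+n). \tag{5}$$

Let $\bar\xi$ be a $\kappa$-Lipschitz path on $[0,L]$ with $\bar\xi(0)\ge0$. Its *reflection* is defined, in topological order, by
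$$\bar U_i(t)=\sup_{v\le t}\big[(P\bar U)_i(v)-\bar\xi_i(v)\big]^+,\qquad \bar Q=\bar\xi+(I-P)\bar U.$$
Then $\bar Q\ge0$, and $\bar U_i$ increases only when $\bar Q_i=0$.

**Lemma 6.** *If $\|\xi(t)-\bar\xi(t)\|\le b'$ at all integer times $t\le L$, then $\|Q(t)-\bar Q(t)\|\le\kappa(b'+1)$ at these times.*

*Proof.* An inequality $z\le Pz+c\mathbf 1$ with $c\ge0$ implies $z\le cM\mathbf 1\le cm\mathbf 1$. Applied to the Lipschitz constants of the $\bar U_i$, this shows that $\bar U$ is $\kappa$-Lipschitz.

We have $Q_i\ge0$ at all times, and $Q_i\le m$ at the end of any slot in which $U_i$ increases. So $U_i(t)$ is within $m$ of $\max_{v\le t}[(PU)_i(v)-\xi_i(v)]^+$. The numbers $z_i=\max_t|U_i(t)-\bar U_i(t)|$ therefore satisfy $z\le Pz+(b'+\kappa)\mathbf 1$, and the claim follows. ∎

### B. Proof of the Lemma

In a run at rate $x$, we have $Q(0)=0$ and $J=0$. The fluid arrival rates satisfy $a=(I-P)x+P\min\{a,\theta\}$. Hence the reflection of $(I-P)(x-\theta)t$ is given by $\bar U(t)=(\theta-a)^+t$ and $\bar Q(t)=(a-\theta)^+t$. By Lemma 6,
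$$Q_i(v)=\theta_i(e^{y_i}-1)v\pm\kappa b,\qquad v\le L. \tag{6}$$

Take $L=2t$. A probe that joins queue $i$ at time $v\in[t,2t]$ leaves after $Q_i(v)\pm\kappa$ successes. If it leaves at a time $v'\le2t$, then (6) gives $v'=e^{y_i}v\pm\kappa b$, so
$$\log(v'/v)=y_i\pm\kappa b/t. \tag{7}$$
If it has not left by time $2t$, then $e^{y_i}v\ge2t-\kappa b$.

Sum these relations along the path. A delivered probe has $\log(T(p)/t)=p\cdot y\pm\kappa b/t$, and an undelivered probe has $p\cdot y\ge\log2-\kappa b/t$. By (3), the test is $\delta$-accurate whenever $b\le\delta t/\kappa$. By (5), with $n\le m(\sqrt t+1)$, this fails with probability at most $\kappa e^{-\mu\ell/\kappa}\le e^{-6\ell}$. ∎

## Appendix D: Proofs of Lemmas 2 and 3

### A. Proof of Lemma 2

By Lemma 1 and a union bound, we may assume that all tests are $\delta$-accurate.

The first trial of a step has rate at most $\theta$, so $y=0$. If a trial at rate $x$ gives $\max_pp\cdot\hat y<\varepsilon$, then $x\le e^{2\varepsilon}\theta$ by (2). The next trial then has $y_i\le3\varepsilon$ for all $i$, so $p\cdot y\le1/2$ for all $p$. Hence no test times out, and every recorded flow is at most $e^{2\varepsilon}\theta$.

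Until a flow of value at least $|f^\star|-\varepsilon$ is recorded, $f^\star$ stays in $\mathcal F$, so projections do not increase the distance to $f^\star$. Suppose that a trial at rate $x\le f$ gives $\max_pp\cdot\hat y\ge\varepsilon$. Then $\varepsilon/(2m)\le\|y\|\le3m\varepsilon$, and (2) yields
$$y\cdot(f-f^\star)\ge y\cdot(x-\theta)\ge\sum_i\theta_iy_i(e^{y_i}-1)\ge\gamma\|y\|^2.$$

Let $\Gamma$ be the orthogonal projection on the span of the paths. By (3) and linearity, a unit vector in this span is a combination of paths of $\mathcal B(E)$ with coefficients at most $\kappa$ in absolute value. So $\|\Gamma(\hat y-y)\|\le\kappa\delta$. The points $f-\gamma\hat y$ and $f-\gamma\Gamma\hat y$ have the same projection $f^+$ on $\mathcal F$. Therefore
$$\|f^+-f^\star\|^2\le\|f-f^\star\|^2-\gamma^2\|y\|^2+\kappa\delta r\le\|f-f^\star\|^2-\varepsilon^2/\kappa.$$

There can be at most $\kappa r^2/\varepsilon^2$ such steps, and at most $1+mr/\varepsilon$ recording steps. The routine allows more steps than their sum. ∎

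### B. Consequences of a Unique Minimum Cut

**Lemma 7.** *Let $\theta\in\Theta_\gamma$.*

*(i) For each $j\notin K$, some maximum flow has $f_j\le\theta_j-\gamma$. For each $j\in E^\star$, some maximum flow has $f_j\ge\gamma/m$.*

*(ii) We have $K\subseteq E^\star$, and a path crosses $K$ exactly once if and only if it lies in $E^\star$.*

*(iii) If $q\ge0$ and $p\cdot q\ge1$ for all paths $p\subseteq E^\star$, then $\|q-\mathbf 1_K\|\le\kappa(\theta\cdot q-C)$.*

*Proof.* A maximum flow saturates $K$, and every path in any of its decompositions crosses $K$ once. So it is supported on $E^\star$, and $K\subseteq E^\star$.

Lowering $\theta_j$ by $\gamma$, for $j\notin K$, leaves the minimum cut capacity equal to $C$. This gives the first part of (i). Averaging these flows gives a maximum flow with slack at least $\gamma/m$ on all links outside $K$. If a path $p$ meets $K$ only at $i$, we can move $\gamma/m$ units of the flow through $i$ onto $p$. This gives the second part.

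Averaging again gives a maximum flow $f$ with support $E^\star$. Every path $p\subseteq E^\star$ has $f(p)>0$, and so crosses $K$ once. The converse holds by definition, which proves (ii).

For (iii), put $\Delta=\theta\cdot q-C$. Every maximum flow has $f\cdot q\ge C$, so $\Delta\ge0$, and (i) gives $q_j\le\Delta/\gamma$ for $j\notin K$. For $i\in K$, a path in $E^\star$ through $i$ then gives $q_i\ge1-m\Delta/\gamma$. Finally, $\sum_{i\in K}\theta_i(q_i-1)\le\Delta$ gives $q_i\le1+\kappa\Delta$. ∎

### C. Proof of Lemma 3

<u>Statement (i).</u> The routine makes at most $\Lambda$ trials, each of length at most $\Lambda\ell$. With the draining bound, this gives the bounds on packets and time.

With probability at least $1-e^{-6\ell}$, all calls satisfy the conclusion of Lemma 2. Then every returned flow is at most $e^{2\varepsilon}\theta$, and so has value at most $C+3m\varepsilon$. A call whose polytope contains a maximum flow returns a value of at least $C-\varepsilon$, so its output enters the average $\bar f$. Every flow in the average has value at least $C-5m\varepsilon$.

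By Lemma 7(i),
$$\bar f_j\le\theta_j+3\varepsilon-\frac{3\gamma}{4n_0}\le\theta_j-\phi\quad(j\notin K),\qquad\quad \bar f_j\ge\frac{3\gamma}{4mn_0}\ge3\phi\quad(j\in E^\star).$$
For $j\notin E^\star$, all paths through $j$ cross $K$ at least twice, so $\bar f_j\le\bar f\cdot\mathbf 1_K-|\bar f|\le8m\varepsilon$.

The output $g$ is therefore a plan with support $E^\star$. It satisfies $g_j\le\theta_j-\phi$ outside $K$ and $g_i=\theta_i\pm\kappa\varepsilon$ on $K$. At rate $e^\eta g$, no link outside $K$ is overloaded, and no path in use meets $K$ twice. Hence $y=\eta\mathbf 1_K\pm\kappa\varepsilon$, and Lemma 7(ii) gives $\mathrm{dis}(g)\le\kappa\varepsilon\le\rho$.

<u>Statement (ii).</u> By (2), $g\le e^{5\rho}\theta$, so $|g|\le e^{5\rho}C$. Again by (2),
$$\theta\cdot y\le e^\eta g\cdot y\le e^{\eta+5\rho}C(\eta+5\rho).$$
Every path has $p\cdot y\ge\eta-5\rho$. Since $\rho=\eta^2$, Lemma 7(iii) applied to $y/(\eta-5\rho)$ gives $y=\eta(\mathbf 1_K\pm\kappa\eta)$.

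By the definition of the discrepancy, paths in $E_g$ then cross $K$ once and all other paths cross it at least twice. Thus $E_g=E^\star$. Finally, $y_i>0$ on $K$, so $e^\eta g_i\ge\theta_i$ there. ∎

## Appendix E: Analysis of the Regulation Phase

Throughout this appendix, $\theta\in\Theta_\gamma$ and $\mathrm{dis}(g)\le5\rho$. Vectors are indexed by $E_g=E^\star$, and $\mathcal B=\mathcal B(E_g)$.

### A. A Lyapunov Function

Let $\theta^\star_i=g_i$ on $K$, and $\theta_i^\star=\max\{\theta_i,g_i\}$ elsewhere. By Lemma 3(ii), $\theta^\star=\theta\pm\kappa\eta$. The vector $\sigma=\mu(\theta^\star-g)$ has entries in $[0,\mu]$ and vanishes on $K$. Define
$$\Phi(q)=\frac h2\sum_{p\in\mathcal B}(p\cdot q-1)^2+\sigma\cdot q,\qquad u(q)=h\sum_{p\in\mathcal B}(1-p\cdot q)\,p.$$
The function $\Phi$ is convex, is nonnegative for $q\ge0$, and vanishes at $\mathbf 1_K$. Its gradient is $\sigma-u(q)$, and its Hessian has norm at most $hm^2=\phi/10$.

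Suppose that $q\ge0$ and $\Phi(q)\le\mu^{-1/2}$. The coefficients in (3) sum to one, so
$$\Delta:=\max_{p\subseteq E^\star}|p\cdot q-1|\le\kappa\sqrt{\Phi(q)}\le1/2.$$
Also,
$$\theta\cdot q\le g\cdot q+\sigma\cdot q/\mu+\kappa\eta\le C(1+\Delta)+\Phi(q)+\kappa\eta.$$
Lemma 7(iii), applied to $q/(1-\Delta)$ extended by zero, gives
$$\|q-\mathbf 1_K\|\le\kappa\big(\sqrt{\Phi(q)}+\eta\big). \tag{8}$$

### B. One Stage

In a stage with target $w$, define the scaled queues by $q_i=Q_i/(wg_i)$. The stage *starts well* if, at its start, no probe is in flight and
$$\Phi(q)\le\mu^{-1/2},\qquad\|u-u(q)\|\le\mu^{-1/3}.$$
It is *quiet* if its noise is at most $\eta\mu w+\kappa$. By (5), it is quiet with conditional probability at least $1-\kappa e^{-w/\mu^8}$.

**Lemma 8.** *If a stage starts well and is quiet, then no success is lost during it, at most $\kappa w$ packets are in flight throughout, and the next stage starts well.*

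*Proof.* Let $f=g+u/\mu$, $L=\mu w$ and $\alpha=\mu^{-2/3}$. Let $q^0$ be the initial scaled queue vector, and put $\Phi_0=\Phi(q^0)$ and $\nabla=\nabla\Phi(q^0)$.

<u>Step 1: the fluid equation.</u> By (8), at most $\kappa w$ packets are initially in flight. They were all sent at rates within $\kappa/\mu$ of $g$, so their transition probabilities are within $\kappa/\mu$ of the current ones. The term $J$ in (4) thus has increments at most $\kappa/\mu$ and total variation at most $\kappa w/\mu$.

Interpolate $J$ linearly, and let $(\bar Q,\bar U)$ be the reflection of
$$Q(0)+(I-P)(f-\theta^\star)t+J(t).$$
Put $\bar q_i(\tau)=\bar Q_i(L\tau)/(wg_i)$ for $\tau\in[0,1]$. By Lemma 6, the true scaled queues stay within $\kappa(\eta\mu+1/w)\le\kappa\mu^{-3}$ of $\bar q$.

Differentiate $\bar Q$ and multiply by $\mu M$. With $B=M\operatorname{diag}(g)$, we obtain almost everywhere
$$B\bar q'=-\nabla+z+\zeta, \tag{9}$$
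where $z(\tau)=\mu\bar U'(L\tau)\ge0$ and $\zeta(\tau)=u-u(q^0)+\mu MJ'(L\tau)$. The last term of $\zeta$ has norm at most $\kappa$, and its norm has integral at most $\kappa/\mu$. So $\int_0^1\|\zeta\|^2\le\kappa\alpha$.

Almost everywhere, $z_i>0$ only where $\bar q_i$ takes its minimum value 0. Hence $z\cdot\bar q=z\cdot\bar q'=0$ almost everywhere.

<u>Step 2: descent.</u> The number $M_{ij}f_j$ is the total rate of the paths that contain $j$ and contain $i$ at or after $j$. So for every vector $v$,
$$v^\top M\operatorname{diag}(f)\,v=\frac12\sum_pf(p)(p\cdot v)^2+\frac12\sum_if_iv_i^2\ge\frac\phi4\|v\|^2.$$
Since $f=g\pm\kappa/\mu$, it follows that $v^\top Bv\ge\phi\|v\|^2/5$.

Take the inner product of (9) with $\bar q'$ and integrate:
$$\nabla\cdot(q^0-\bar q(\tau))=\int_0^\tau\big(\bar q'^\top B\bar q'-\zeta\cdot\bar q'\big). \tag{10}$$
Let $\mathcal I=\int_0^1\|\bar q'\|^2$, so that $\|\bar q(\tau)-q^0\|^2\le\mathcal I$. Combine (10) with $\zeta\cdot\bar q'\le\phi\|\bar q'\|^2/20+5\|\zeta\|^2/\phi$ and the bound on the Hessian. This gives
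$$\Phi(\bar q(1))\le\Phi_0-\frac\phi{10}\mathcal I+\kappa\alpha. \tag{11}$$

In particular, $\mathcal I\le\kappa\mu^{-1/2}$. By (8), the scaled queues stay within $\kappa\mu^{-1/4}$ of $\mathbf 1_K$. So the queues of $K$ never empty, and at most $\kappa w$ packets are in flight. All routes lie in $E^\star$, so no success is lost.

<u>Step 3: contraction.</u> By convexity, for every $\tau$,
$$\Phi_0\le\nabla\cdot(q^0-\bar q(\tau))+\nabla\cdot(\bar q(\tau)-\mathbf 1_K).$$
By (10), the first term is at most $\kappa(\mathcal I+\alpha)$. In the second term, substitute $\nabla=z+\zeta-B\bar q'$ and note that $z\cdot(\bar q-\mathbf 1_K)=-z\cdot\mathbf 1_K\le0$. Integrating over $\tau$ and using (8), we get
$$\Phi_0\le\kappa(\mathcal I+\alpha)+\kappa\sqrt{\mathcal I+\alpha}\,\big(\sqrt{\Phi_0}+\eta+\sqrt{\mathcal I}\big).$$
Hence $\Phi_0\le\kappa(\mathcal I+\alpha)$, and (11) becomes
$$\Phi(\bar q(1))\le(1-1/\kappa)\Phi_0+\kappa\alpha.$$

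The stage sends at most $\kappa\mu w$ packets, so the next target $w^+$ satisfies $w/w^+=1\pm\kappa/\mu$. The next initial vector is $q^+=(w/w^+)(\bar q(1)\pm\kappa\mu^{-3})$. Since $\sigma_i\le\mu$ for all $i$,
$$\Phi(q^+)\le\Phi(\bar q(1))+\kappa/\mu\le(1-1/\kappa)\mu^{-1/2}+\kappa\mu^{-2/3}\le\mu^{-1/2}.$$

<u>Step 4: the probes.</u> During the last $2w$ slots, $\bar q$ moves by at most $\sqrt{2\mathcal I/\mu}\le\kappa\mu^{-1/2}$. Moreover,
$$g_i\bar q_i(1)=\theta_i^\star\bar q_i(1)-\sigma_i\bar q_i(1)/\mu,\qquad\sigma_i\bar q_i(1)\le\Phi(\bar q(1))\le1.$$
So queue $i$ has length $w\theta_i(\bar q_i(1)\pm\kappa\mu^{-1/2})$ throughout these slots.

As the stage is quiet, a probe needs $w(\bar q_i(1)\pm\kappa\mu^{-1/2})$ slots to pass link $i$, provided that this much time remains. Since $p\cdot\bar q(1)\le1+\kappa\mu^{-1/4}$, induction along the path shows that every probe arrives within the stage, with
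$$D_p/w=p\cdot q^+\pm\kappa\mu^{-1/2}.$$
The new control is therefore within $\kappa\mu^{-1/2}\le\mu^{-1/3}$ of $u(q^+)$. ∎

## Appendix F: Proofs of Theorems V.1 and V.2

### A. Proof of Theorem V.1

For $N\le\Lambda$, the draining bound suffices. The verification phase always uses at most $\Lambda(\sum_{k<k^\star}\ell_k^3+\ell_{k^\star})\le\Lambda\log N$ packets. For $N$ above a suitable power of $\mu$, it therefore leaves at least $N/2$ packets, and the first stage has $w=w_0$. A stage uses at most $\kappa\mu w\le n/2$ packets, so the packets run out only in step 4.

By (1) and $C\ge\gamma$, it is enough to bound the expected number of lost successes by $\Lambda+\chi(\theta)k^\star$.

<u>Verification.</u> The first call to Plan loses at most $\Lambda$ successes in expectation. Count this call as level 0. Let $\mathcal G_k$ be the event that the plan held after level $k$ has discrepancy at most $\rho_k$.

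This event holds if the test at level $k$ is $\rho\delta_k$-accurate and any call to Plan at that level succeeds, regardless of earlier errors. The run under test began after one of the $k$ earlier levels. Lemmas 1 and 3 and a union bound thus give, for $k\ge1$,
$$\mathbb P(\mathcal G_k^c)\le(k+1)e^{-6\ell_k}\le\ell_{k+1}^{-5}.$$
Also, $\mathbb P(\mathcal G_0^c)\le e^{-6}\le\ell_1^{-5}$.

Call level $k\ge1$ *bad* if $\mathcal G_{k-1}$ fails or its test is not $\rho\delta_k$-accurate. This has probability at most $2\ell_k^{-5}$, and it is decided before any draining or replanning at that level. A bad level lasts at most $\Lambda\ell_k^3$ slots in conditional expectation, including step 3 if $k=k^\star$. So the bad levels together lose at most $\Lambda\sum_k\ell_k^{-2}\le\Lambda$ successes in expectation.

If level $k$ is not bad, its test does not time out, by Lemma 3(ii). Its estimate is at most $\rho_{k-1}+\rho\delta_k=\rho_k-\rho\delta_k$, so the run continues. During such a level, only probes cross $K$ more than once, and they account for $\chi(\theta)$ lost successes.

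It remains to count the successes lost at empty queues during these levels. In a run whose plan has discrepancy at most $5\rho$, Lemma 3(ii) and (6) give $Q_i(t)\ge\gamma\eta t/2-\kappa b$ for $i\in K$, where $b$ is the noise up to time $t$. By (5),
$$\mathbb P(Q_i(t)=0)\le\kappa e^{-t/\Lambda}\qquad\text{for }t\ge\Lambda.$$
Such a run therefore loses at most $\Lambda$ successes at empty queues in expectation, over its entire length. The expected number of runs is at most $1+2\sum_k\ell_k^{-5}\le4$. The verification phase thus contributes at most $\Lambda+\chi(\theta)k^\star$.

<u>Regulation.</u> Except with probability $2N^{-5}$, the event $\mathcal G_{k^\star}$ holds and the last run has noise at most $\rho t_{k^\star}$. Then (6) and Lemma 3(ii) give $q=\mathbf 1_K\pm\kappa\eta$ at the end of the run. So $\Phi(q)\le\kappa\mu\eta$ and $\|u(q)\|\le\kappa\eta$, and the first stage starts well. By Lemma 8, nothing is lost before the first stage that is not quiet, or before the final injection.

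Whatever happens, the source sends at rate at least $\phi/2$ during regulation. By the draining bound, if $n$ packets are undelivered at the start of a stage, at most $\kappa n$ further successes are lost in expectation. We apply this in three cases.

- A bad start, or a stage with $w=w_0$ that is not quiet, occurs with probability at most $2N^{-5}+\kappa Ne^{-w_0/\mu^8}\le N^{-2}$. This contributes at most $\kappa$.
- Stages with $w<w_0$ start with distinct numbers $n$ of unsent packets, and have $w=\lfloor n/\mu^2\rfloor$. A first failure of quietness among them contributes at most $\sum_n\kappa ne^{-n/\Lambda}\le\Lambda$.
- If all stages are quiet, at most $\Lambda$ packets are undelivered at the final injection. This contributes at most $\Lambda$.

This proves the regret bound. Outside the event of the first case, at most $\kappa w_0$ packets are in flight while $w=w_0$, and at most $\Lambda w_0$ remain undelivered afterwards. Together with the bound on the packets used in verification, this proves the claim on the number of packets in flight. ∎

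### B. Proof of Theorem V.2

With per-link feedback, change the tests in step 2 of Algorithm 1 so that they probe $\mathcal B(E_g)$ only. For $i\in E_g$, let $\hat y_i=\log(v'/v)$, where $v$ and $v'$ are the times at which the probe on $p^i$ joins and leaves queue $i$. For $i\notin E_g$, let $\hat y_i=0$, which is exact. By (7), Lemma 1 still holds. At a level that is not bad, every probe now crosses $K$ once, so the term $\chi(\theta)k^\star$ disappears.

In a series-parallel network, every inclusion-minimal cut meets every path exactly once. This follows by induction: a minimal cut of a series composition is a minimal cut of one component, and a minimal cut of a parallel composition is a union of minimal cuts of both. Hence $\chi(\theta)=0$. ∎

## Appendix G: Proof of Theorem V.4

Let $\Delta(f)$ be the $\ell_\infty$ distance from $f$ to the set of maximum flows. Clearly $\Delta(f^0)\le1$.

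Suppose that $\Delta(f^j)\le2^{-j}$. Then call $j$ satisfies the hypotheses of Lemma 2, and its polytope contains a maximum flow. Put $\varepsilon=2^{-j}/(20m)$. Except with probability $4^{j-j^\star-1}$, the flow $e^{-2\varepsilon}f^{j+1}$ is feasible and has value at least $C-(2m+1)\varepsilon$. Augmenting paths turn it into a maximum flow while changing each coordinate by at most $(2m+1)\varepsilon$. So
$$\Delta(f^{j+1})\le(2m+3)\varepsilon\le2^{-j-1}.$$

If call $k$ is the first to fail, all later iterates satisfy $\Delta\le3\cdot2^{-k}$, because call $j$ moves the iterate by at most $2^{-j}$. For $j\le j^\star+1$, therefore,
$$\mathbb E[\Delta(f^j)]\le2^{-j}+\sum_{k<j}3\cdot2^{-k}\,4^{k-j^\star-1}\le4\cdot2^{-j}.$$

The regret is the expected sum, over all runs, of the duration of the run, including draining, minus its number of packets divided by $C$. Consider a run at rate $x$ with scheduled length $L$, possibly cut short because the packets run out. We have $C-|x|\le m\Delta(x)$ and $(a_i-\theta_i)^+\le\Delta(x)$. By (5), (6) and the draining bound, the run contributes at most $\kappa(\Delta(x)L+\sqrt L)$ in conditional expectation.

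Call $j$ makes at most $\Lambda$ trials. Each has length at most $\Lambda(j^\star-j+1)4^j$ and a rate within $\kappa2^{-j}$ of $f^j$. The final run has length at most $\lceil N/\gamma\rceil$. Summing these contributions,
$$R^{\mathrm{Refine}}_\theta(N)\le\Lambda\sum_{j=0}^{j^\star}(j^\star-j+1)2^j+\kappa\big(2^{-j^\star}N+\sqrt N\big)\le\Lambda\sqrt N.\qquad∎$$
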